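\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\Init}{\mathrm{Init}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\select}{select}
\DeclareMathOperator{\lab}{lab}

\title{Reachability with Decision-Tree Aggregators Takes $\Theta(n/\log^2 s)$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

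\begin{abstract}
Distilling a network into a graph neural network whose update rule is a small decision tree yields a compact model, provided that such a model exists. \citet{lw} study this target class with reachability as the guiding example, and assume that the ground truth belongs to it. We ask how many rounds the class needs in order to express reachability. For $n$ vertices, one bit of state per vertex, and trees of size $s$ over the states and adjacency bits, the answer is $\Theta(n/\log^2 s)$, for every $s$ from a fixed polynomial in $n$ up to $2^{\sqrt n/\polylog n}$. The lower bound holds on average and already at distance three, so it obstructs distillation from any source. The matching algorithm is a compressed form of Bor\r{u}vka's algorithm. We extend the lower bound to a dichotomy for all homomorphism-closed queries, which include the dynamic programs expressible in Datalog. Combinations of edge tests and common-neighbor tests take $O(1)$ rounds, and every other such query needs $\Omega(n/\log^2 s)$.
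\end{abstract}

\section{Introduction}

A graph neural network (GNN) has the same loop structure as many dynamic programming (DP) algorithms, so it only has to learn the body of the loop \citep{xu}. This makes GNNs attractive targets for distillation. \citet{lw} study the idea in the PAC-distillation framework of \citet{boix}. Their targets are \emph{local-iteration algorithms}, in which every vertex holds one bit and updates it with a small decision tree. Their motivating task is reachability. They justify the loop by showing that a single decision tree needs exponential size to decide whether two vertices are within distance two.

In this work, we ask which dynamic programs the target class contains. The answer is unclear even for reachability. The Bellman--Ford update at $v$ involves $\bigvee_u (A_{uv}\wedge h_u)$, where $A$ is the adjacency matrix and $h$ is the state vector. This is an OR of disjoint pairs, the same kind of function that makes distance two hard for a single tree. Small trees over these variables must therefore run a different algorithm. We determine the optimal number of rounds up to a constant factor, and we show that distance two is essentially the only easy case.

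\subsection{Contribution of this paper}

A local-iteration algorithm on the vertex set $[n]$ is given by decision trees $T_1,\dots,T_n$. It computes
\begin{equation}\label{eq:iter}
h^{(0)}=\Init\in\{0,1\}^n,\qquad h^{(t)}_v=T_v\big(h^{(t-1)},A\big)\quad(v\in[n],\ 1\le t\le l),
\end{equation}
and returns $h^{(l)}_n$. Our question is the following.

\begin{tcolorbox}
If every tree has at most $s$ leaves, how many rounds does reachability take? Which dynamic programs can be run with polynomial-size trees in a bounded number of rounds?
\end{tcolorbox}

We prove three results.
\begin{enumerate}
\item Every homomorphism-closed query either is a combination of edge tests and common-neighbor tests, and takes $O(1)$ rounds, or needs $\Omega(n/\log^2 s)$ rounds (Theorem~\ref{thm:lower}). In the second case, an algorithm with $o(n/\log^2 s)$ rounds has error $1/2-o(1)$ on an explicit distribution. This case includes reachability within distance three.
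\item Reachability at unbounded distance can be decided in $O(n/\log^2 s)+\polylog n$ rounds with one bit per vertex (Theorem~\ref{thm:upper}). The lower bound is therefore tight, and arbitrary distances cost only a constant factor more than distance three.
\item For non-recursive queries, the same bound is tight when the patterns are acyclic and $\log s\le n^{1/3}$. A cyclic pattern raises the lower bound to $\Omega(n/\log s)$, even if the trees can read messages directly (Theorem~\ref{thm:patterns}).
\end{enumerate}
All upper bounds assume that $s$ is at least a fixed polynomial in $n$.

\subsection{Related works (see also Appendix~\ref{app:background})}

\textbf{Distillation.} \citet{boix} distills networks into single decision trees under the linear representation hypothesis (LRH), and \citet{lw} pass to iterated trees. \citet{graphchef} and \citet{pluska} also replace GNN layers by trees, and the latter characterize their model by a counting logic. In those two models a split can test a neighborhood count, so aggregation happens outside the tree. In \eqref{eq:iter} the tree is itself the aggregator.

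\textbf{Lower bounds for graph computation.} \citet{loukas} derives depth--width trade-offs for GNNs from communication bottlenecks, with local computation free of charge. Here every state is visible to every vertex, and local computation is the scarce resource. Small-depth circuit lower bounds \citep{hastad,cost} do apply to \eqref{eq:iter}. For polynomial $s$ they give $\Omega(\log n/\log\log n)$ rounds for reachability, and no growing bound at any fixed distance. This is the best earlier bound in terms of tree size that we know of.

\section{Preliminaries}

Graphs are simple and undirected unless stated otherwise, and $A_{uu}=0$. Logarithms are in base two, and $n$ is sufficiently large. The \emph{size} of a decision tree is its number of leaves. We always assume $s\ge2$ and write $k=\log s$. A \emph{decision list} queries $j$ variables in order and stops at the first $1$. It has size $j+1$.

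\paragraph{Queries} A graph comes with a fixed number of distinct, ordered \emph{terminals}. A homomorphism $H\to G$ maps edges to edges and the $i$-th terminal to the $i$-th terminal. A query $Q$ is a class of graphs. It is \emph{homomorphism-closed} if $H\in Q$ and $H\to G$ imply $G\in Q$. Every Datalog program without negation or inequality defines such a query. With terminals $1$ and $n$, we write $\Reach$ for the query that they are connected, and $\Reach_d$ for the query that their distance is at most $d$.

\paragraph{PAC-distillation and LRH} An $(\epsilon,\delta)$-distillation algorithm receives a source model $f$ and samples from an arbitrary distribution $\mathcal D$. With probability $1-\delta$, it must return a target model that disagrees with $f$ on at most an $\epsilon$ fraction of $\mathcal D$. The source satisfies $\tau$-LRH for a set of features if each of them is a linear function, of norm at most $\tau$, of its latent representation \citep{boix}.

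\section{Round complexity framework}

\begin{definition}[Round complexity]
For a query $Q$, let $R_s(Q)$ be the least $l$ for which some trees of size at most $s$ make \eqref{eq:iter} decide $Q$, for every graph on $[n]$ and every $\Init$.
\end{definition}

Our lower bounds hold for every fixed $\Init$. They also cover algorithms of \emph{width} $b$, where a vertex holds $b$ bits and each bit has its own tree.

\begin{definition}[Shallow query]
A query is \emph{shallow} if it is a monotone Boolean combination, possibly constant, of statements of three kinds: two given terminals are adjacent; the terminals in a given set have a common neighbor; the graph has an edge.
\end{definition}

Thus $\Reach_2$ is shallow. Neither $\Reach$ nor $\Reach_d$ with $d\ge3$ is shallow, because deleting the middle edge of a three-edge path between the terminals changes none of these statements.

\subsection{The target class}

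\textbf{On the variables of the trees.} A tree may query any state and any adjacency bit. This is the global setting of \citet[Section~3.1 and Appendix~C.1]{lw}, in which they carry out their analysis. They join the trees $T_v$ below a vertex selector, which changes the size by a factor of at most $n$. Our lower bounds remain valid if $T_v$ may query $h_u$ only for neighbors $u$. Our upper bounds use the global access.

\textbf{On other encodings.} Tree size depends on how the input is presented. If the \emph{messages} $A_{uv}\wedge h_u$, or the list of the neighbors' states, are supplied as variables, then the Bellman--Ford update is a decision list of linear depth, and Theorem~\ref{thm:lower} does not apply. Theorem~\ref{thm:patterns} shows which non-recursive queries become easy with messages. Small depth is out of reach in all of these encodings: trees of depth $r$ need $\Omega(n/r)$ rounds for reachability (Lemma~\ref{lem:depth}).

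\section{Trading rounds for tree size}

\subsection{Distance three is much harder than distance two}

We start with two direct constructions, proved in Appendix~\ref{app:easy}.

\begin{lemma}\label{lem:easy}
Every shallow query can be decided in $O(1)$ rounds with trees of size $O(n^2)$. There is a constant $C$ such that $R_s(\Reach_3)=O(1+n/\log^2 s)$ for all $s\ge n^C$.
\end{lemma}

In the second construction, a tree learns which of $O(\log s)$ vertices are adjacent to each terminal. It then checks all relevant pairs among them with one decision list. So one evaluation handles $\Theta(\log^2 s)$ pairs. The next theorem shows that no tree does better.

\begin{theorem}\label{thm:lower}
Let $Q$ be homomorphism-closed and not shallow. There are a constant $C_Q$ and, for every large $n$, a distribution $\mathcal D$ on graphs on $[n]$ with the following property. Every local-iteration algorithm with width $b$, tree size $s$ and $l$ rounds, started from any fixed $\Init$, has error at least
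\[
\frac12-C_Q\,\frac{b\,l\log^2 s}{n}
\]
for $Q$ under $\mathcal D$. In particular, $R_s(Q)=\Omega(n/\log^2 s)$. The same holds for connectivity, for the existence of a Hamiltonian path and, when $n$ is even, for the existence of a perfect matching.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, hides a random partition of the vertices. The answer depends on whether there is an edge between two of the parts. A tree that looks for this edge keeps meeting irrelevant edges, and each such encounter makes it branch.

Together with Lemma~\ref{lem:easy}, the theorem shows that a bounded number of rounds for $\Reach_3$ takes trees of size $2^{\Theta(\sqrt n)}$. It also limits what any hypothesis on the source can achieve.

\begin{corollary}
Fix $\epsilon<1/2$ and $\delta<1$. There is a ReLU network of polynomial size that computes $\Reach$ and satisfies $1$-LRH for all Bellman--Ford states, but cannot be $(\epsilon,\delta)$-distilled into local-iteration algorithms with $b\,l\log^2 s=o(n)$, in any amount of time.
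\end{corollary}

\begin{proof}
Unroll Bellman--Ford for $n$ rounds and use one ReLU unit for each AND and NOT gate. Every state is then a coordinate of the activation vector. By Theorem~\ref{thm:lower}, every target model has error $1/2-o(1)$ under $\mathcal D$.
\end{proof}

\subsection{An optimal algorithm for reachability}

Our main theorem matches the lower bound at unbounded distance.

\begin{theorem}\label{thm:upper}
There is a constant $C$ such that, for all large $n$ and all $s\ge n^C$,
\[
R_s(\Reach)\le \frac{Cn}{\log^2 s}+\log^C n .
\]
Hence $R_s(\Reach)=\Theta(n/\log^2 s)$ whenever $n^C\le s\le 2^{\sqrt n/\log^C n}$. Both statements also hold for connectivity.
\end{theorem}

\textbf{Efficiency.} Some polynomial lower limit on $s$ is necessary. Each of the $\binom n2$ adjacency bits must appear in a tree, so no number of rounds suffices when $s<n/2$. We have not optimized $C$. The theorem concerns representation, and makes no claim that the trees are easy to learn.

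\textbf{Improvement over \citet{lw}.} Their Lemma~4.1 bounds the size of a single tree. One could try to transfer such a bound by unrolling \eqref{eq:iter} into a tree of size $s^{nl}$. This yields nothing for $s\ge n$: graph search receives fewer than $n$ positive answers, so reachability has a tree of size $2^{O(n\log n)}$. Theorem~\ref{thm:lower} instead uses the fact that the trees are fixed before the graph is drawn.

\paragraph{Compressed Bor\r{u}vka algorithm} Two difficulties stand in the way of the upper bound. The whole state has $n$ bits, so we cannot store a component label for every vertex. Also, the round budget pays for only a constant number of scans of the matrix, whereas Bor\r{u}vka's algorithm has $\log n$ stages. The two phases of Algorithm~\ref{alg:main} address these difficulties in turn. Appendix~\ref{app:upper} contains the proof.

\begin{algorithm}[ht]
\caption{Reachability with small trees}\label{alg:main}
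\textbf{Input} Graph $G$ on $[n]$\\
\textbf{Output} Whether $1$ and $n$ are connected
\begin{algorithmic}[1]
\State \textit{/* Phase 1: Choosing landmarks */}
\State Let $B(v)$ be the first $\lceil\log^4 n\rceil$ vertices of a breadth-first search from $v$
\State Choose $O(n/\log^3 n)$ landmarks that meet every $B(v)$ of full size
\State Group each such $v$ into a cluster according to the first landmark in $B(v)$
\State \textit{/* Phase 2: Merging clusters in order of size */}
\For{$c=1,2,4,\dots$ while $c\le n$}
\State Describe each cluster of size in $[c,2c)$ by $O(c\log(6n/c))$ bits
\State Scan pairs of $O(\log s)$-bit blocks of its description to find an outgoing edge, if any
\State Merge clusters along the edges found
\EndFor
\State \textbf{return} whether $n\in B(1)$, or $1$ and $n$ lie in the same cluster
\end{algorithmic}
\end{algorithm}

\textbf{Phase 1.} Labels are stored only for landmarks. A decision list finds the next neighbor of a vertex in one round, so the label of any other vertex can be recomputed when it is needed.

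\textbf{Phase 2.} Each block of a description determines the cluster on an interval of vertices. A tree that reads two blocks can therefore test a whole rectangle of the adjacency matrix for outgoing edges. Small clusters have short descriptions and give large rectangles. As a result, stage $c$ takes $O(c\log^2(6n/c)/\log^2 s)+\polylog n$ rounds. Summed over the stages, the first term is $O(n/\log^2 s)$.

\subsection{Acyclic and cyclic patterns}

A non-recursive query has the form $Q=\{G: H_i\to G\text{ for some }i\}$ for a finite list of \emph{patterns} $H_i$. We may assume that the list is \emph{reduced}: every homomorphism $H_i\to H_i$ is an automorphism, and $H_i\not\to H_j$ for $i\ne j$. To achieve this, replace each pattern by its core and discard redundant patterns. Write $H^\circ$ for the subgraph of $H$ induced on its non-terminals.

\begin{theorem}\label{thm:patterns}
Let $Q$ be given by a reduced list of patterns, and suppose that $Q$ is not shallow.
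\begin{enumerate}
\item Suppose that every $H_i^\circ$ is a forest. Then $R_s(Q)=\Theta(n/\log^2 s)$ for $n^C\le s\le 2^{n^{1/3}}$, where $C$ is a constant. If messages are supplied as variables, then $O(1)$ rounds suffice with constant width and polynomial size.
\item Suppose that some $H_i^\circ$ has a cycle. Then every algorithm for $Q$ has $b\,l=\Omega(n/\log s)$, even if messages are supplied as variables.
\end{enumerate}
\end{theorem}

The first case includes $\Reach_d$ for every fixed $d\ge3$. The proof is in Appendix~\ref{app:patterns}.

\section{Conclusion and discussion}

We determined the number of rounds that decision-tree aggregators need for reachability. With trees of large enough polynomial size, distance two takes $O(1)$ rounds, while distance three and unbounded distance both take $\Theta(n/\log^2 n)$. No homomorphism-closed query lies between these two orders. Sharing the loop structure of a DP is thus not enough to make a target class suitable for it. The local rule must also be able to aggregate.

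Several questions remain open. For $\Reach_d$ with fixed $d\ge4$, our bounds match only up to $s=2^{n^{1/3}}$. For cyclic patterns we have no matching upper bound. Finally, Algorithm~\ref{alg:main} relies on the graph being undirected, and we do not know the round complexity of directed reachability with one bit per vertex.

\begin{thebibliography}{99}
\bibitem[Amarilli and Ceylan(2022)]{ac} A.~Amarilli and \.{I}.~\.{I}.~Ceylan. The dichotomy of evaluating homomorphism-closed queries on probabilistic graphs. \emph{Logical Methods in Computer Science}, 18(1), 2022.
\bibitem[Arlazarov et~al.(1970)]{russians} V.~Arlazarov, E.~Dinic, M.~Kronrod, and I.~Faradzev. On economical construction of the transitive closure of a directed graph. \emph{Soviet Mathematics Doklady}, 11, 1970.
\bibitem[Barnes and Ruzzo(1997)]{br} G.~Barnes and W.~L.~Ruzzo. Undirected $s$--$t$ connectivity in polynomial time and sublinear space. \emph{Computational Complexity}, 6, 1997.
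\bibitem[Batcher(1968)]{batcher} K.~E.~Batcher. Sorting networks and their applications. In \emph{AFIPS Spring Joint Computer Conference}, 1968.
\bibitem[Ben-David et~al.(2018)]{implicit} N.~Ben-David, G.~Blelloch, J.~Fineman, P.~Gibbons, Y.~Gu, C.~McGuffey, and J.~Shun. Implicit decomposition for write-efficient connectivity algorithms. In \emph{IPDPS}, 2018.
\bibitem[Boix-Adser\`a(2024)]{boix} E.~Boix-Adser\`a. Towards a theory of model distillation. arXiv:2403.09053, 2024.
\bibitem[Bor\r{u}vka(1926)]{boruvka} O.~Bor\r{u}vka. O jist\'em probl\'emu minim\'aln\'im. \emph{Pr\'ace Moravsk\'e P\v{r}\'irodov\v{e}deck\'e Spole\v{c}nosti}, 3, 1926.
\bibitem[Chen et~al.(2016)]{cost} X.~Chen, I.~C.~Oliveira, R.~A.~Servedio, and L.-Y.~Tan. Near-optimal small-depth lower bounds for small distance connectivity. In \emph{STOC}, 2016.
\bibitem[Drucker et~al.(2014)]{dko} A.~Drucker, F.~Kuhn, and R.~Oshman. On the power of the congested clique model. In \emph{PODC}, 2014.
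\bibitem[H{\aa}stad(1986)]{hastad} J.~H{\aa}stad. Almost optimal lower bounds for small depth circuits. In \emph{STOC}, 1986.
\bibitem[Hirschberg et~al.(1979)]{hcs} D.~Hirschberg, A.~Chandra, and D.~Sarwate. Computing connected components on parallel computers. \emph{Communications of the ACM}, 22(8), 1979.
\bibitem[Kushilevitz and Nisan(1997)]{kn} E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.
\bibitem[Le and Weber(2026)]{lw} T.~Le and M.~Weber. Towards distillation guarantees under algorithmic alignment for combinatorial optimization. arXiv:2605.20074, 2026.
\bibitem[Loukas(2020)]{loukas} A.~Loukas. What graph neural networks cannot learn: depth vs width. In \emph{ICLR}, 2020.
\bibitem[M\"uller et~al.(2024)]{graphchef} P.~M\"uller, L.~Faber, K.~Martinkus, and R.~Wattenhofer. GraphChef: Decision-tree recipes to explain graph neural networks. In \emph{ICLR}, 2024.
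\bibitem[Nisan(1991)]{nisan} N.~Nisan. CREW PRAMs and decision trees. \emph{SIAM Journal on Computing}, 20(6), 1991.
\bibitem[Pluska et~al.(2024)]{pluska} A.~Pluska, P.~Welke, T.~G\"artner, and S.~Malhotra. Logical distillation of graph neural networks. In \emph{KR}, 2024.
\bibitem[Williams(2007)]{williams} R.~Williams. Matrix-vector multiplication in sub-quadratic time (some preprocessing required). In \emph{SODA}, 2007.
\bibitem[Xu et~al.(2020)]{xu} K.~Xu, J.~Li, M.~Zhang, S.~Du, K.~Kawarabayashi, and S.~Jegelka. What can neural networks reason about? In \emph{ICLR}, 2020.
\bibitem[Yannakakis(1981)]{yannakakis} M.~Yannakakis. Algorithms for acyclic database schemes. In \emph{VLDB}, 1981.
\end{thebibliography}

\appendix

\section{Extended Background}\label{app:background}

\paragraph{Sources of the algorithmic ideas} Merging clusters along outgoing edges is due to \citet{boruvka}, and its parallel implementation by pointer jumping goes back to \citet{hcs}. Storing labels only at landmarks, and finding a landmark by a short search, is the method of \citet{br} and \citet{implicit}. Saving logarithmic factors by working on small blocks is in the spirit of \citet{russians} and \citet{williams}. What we add is the scan of compressed clusters, which makes all stages together cost as much as one scan of the matrix, up to a constant factor.

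\paragraph{Sources of the lower-bound ideas} Theorem~\ref{thm:lower} combines the usual sensitivity argument \citep{nisan} with a bound on the number of sensitive pairs that a small tree can read (Lemma~\ref{lem:tail}). Non-leaf edges of minimal models also drive the dichotomy of \citet{ac}, which concerns probabilistic query evaluation. The cyclic case of Theorem~\ref{thm:patterns} uses a standard kind of reduction from set disjointness, as in \citet{dko}. Such a reduction cannot give a growing bound for reachability when $s\ge n$, since one party can send a spanning forest in $O(n\log n)$ bits.

\paragraph{Bounds in terms of depth} For completeness, we record the standard query argument behind the remark on encodings.

\begin{lemma}\label{lem:depth}
Let $n\ge6$ be even. Allow the trees to query also messages, bits of degrees, and the state of the $i$-th smallest neighbor of a vertex. If trees of depth $r$ decide $\Reach$ in $l$ rounds with width one, then $lr\ge(n-2)/8$.
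\end{lemma}

\begin{proof}
Let $G$ consist of a clique on the odd vertices and a clique on the even vertices. For $i<j\le n/2$, replace the edges $\{2i-1,2j-1\}$ and $\{2i,2j\}$ by $\{2i-1,2j\}$ and $\{2i,2j-1\}$. The resulting graph is connected and has the same degrees. Only four adjacency bits and four positions of the sorted neighbor lists change, and the changed locations are disjoint for different pairs $(i,j)$. The run on $G$ must touch a changed location for every pair, and each query touches at most one location. Hence $nlr\ge\binom{n/2}{2}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:easy}}\label{app:easy}

It is convenient to let the trees change over time. A \emph{program} of length $L$ and size $\sigma\ge2$ acts on $\lfloor n/2\rfloor$ memory bits, initially zero. In each of its $L$ steps, all bits are overwritten simultaneously by trees of size at most $\sigma$ over the memory and the adjacency bits. The trees may depend on the step. A designated bit holds the output at the end.

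\begin{lemma}\label{lem:clock}
If a program of length $1\le L\le n$ and size $\sigma$ decides $Q$, then $R_{2L\sigma}(Q)\le 2L+2$.
\end{lemma}

\begin{proof}
Use $\lfloor n/2\rfloor$ vertices for the memory, $\lceil\log(L+1)\rceil$ others for a counter, and vertex $n$ for the answer. Every tree first reads the counter, which has at most $2L$ possible values. If the value is $i<L$, the memory performs step $i+1$, the counter is incremented, and vertex $n$ keeps its state. Otherwise vertex $n$ copies the output bit, and the memory and counter are reset to zero. From any $\Init$, a reset occurs within $L+1$ rounds. The next reset occurs $L+1$ rounds later and copies the correct answer, as does every subsequent one.
\end{proof}

For each upper bound that assumes $s\ge n^C$, we construct a program of length at most $n$ and size at most $n^{C_0}\sqrt s$, where $C_0$ does not depend on $C$. For $C$ large enough, Lemma~\ref{lem:clock} then produces trees of size at most $s$.

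\begin{proof}[Proof of Lemma~\ref{lem:easy}]
Adjacency of two terminals is a single variable. The existence of an edge is a decision list of size $O(n^2)$. To test whether a set $S$ of terminals has a common neighbor, take a quarter of the vertices at a time. Write $\bigwedge_{u\in S}A_{uv}$ into one bit for each $v$ in that quarter, and take the OR of these bits in the next step. A shallow query combines a constant number of these tests.

For $\Reach_3$, it remains to detect an edge $uv$ with $A_{1u}=A_{vn}=1$. Split $[n]$ into $O(1+n/k)$ blocks of size at most $k/4$. For blocks $I$ and $J$, a tree reads $A_{1u}$ for all $u\in I$ and $A_{vn}$ for all $v\in J$. This has at most $\sqrt s$ outcomes. It then runs a decision list over the eligible pairs. Distribute the $O(1+n^2/k^2)$ tests evenly among $\lfloor n/4\rfloor$ bits, each of which accumulates the OR of its tests. One more step takes the OR of these bits.
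\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Notations and definitions}

Let $K$ be a fixed graph with terminals. Let $W$ be its set of non-terminals, on which we allow loops, and let $m=|W|$. Suppose that $x,y\in W$ are distinct and non-adjacent, and that each has a neighbor in $W$, possibly itself.

Give every non-terminal $v\in[n]$ an independent uniform \emph{type} $\chi(v)\in W$. The type of a terminal is the corresponding terminal of $K$. In the graph $G_\chi$, two distinct vertices are adjacent exactly when their types are adjacent in $K$. A pair of vertices is \emph{critical} if its types are $x$ and $y$. Critical pairs are non-edges of $G_\chi$.

For a set $F$ of pairs of non-terminals, let $\kappa(F)$ be the number of critical pairs in $F$ if $F$ contains no edge of $G_\chi$, and let $\kappa(F)=0$ otherwise.

\subsection{A small tree reads few critical pairs}

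\begin{lemma}\label{lem:tail}
For every fixed $F$ and every integer $t\ge1$, we have $\Pr[\kappa(F)\ge2t^2]\le 2t\,e^{-t/m^2}$.
\end{lemma}

\begin{proof}
Suppose first that $F$ contains $t$ disjoint pairs. They are edges of $G_\chi$ independently, each with probability at least $1/m^2$. So $\kappa(F)>0$ has probability at most $e^{-t/m^2}$.

Otherwise, the endpoints of a maximal matching in $F$ form a set $U$, with $|U|<2t$, that meets every pair of $F$. Call $u\in U$ \emph{bad} if it lies in at least $t$ pairs of $F$, has type $x$ or $y$, and none of these pairs is an edge. Given that $u$ has type $x$, the pairs at $u$ are edges independently, each with probability at least $1/m$. The same holds for type $y$. So a bad vertex exists with probability at most $2t\,e^{-t/m}$.

Suppose that no vertex is bad and $F$ contains no edge. Every critical pair of $F$ has an endpoint in $U$. That endpoint has type $x$ or $y$, so it lies in fewer than $t$ pairs of $F$. Hence $\kappa(F)<2t^2$.
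\end{proof}

For a leaf $z$ of a tree $T$, let $F_z$ be the set of pairs of non-terminals that the path to $z$ requires to be non-edges. Put $M_T=\max_z\kappa(F_z)$. If $T$ has at most $s$ leaves, a union bound gives
\begin{equation}\label{eq:MT}
\E M_T\le 2+\sum_{t\ge1}(4t+2)\min\big\{1,\,2st\,e^{-t/m^2}\big\}=O_m(\log^2 s).
\end{equation}
Indeed, the terms with $t\le 2m^2\ln s$ contribute $O_m(\log^2 s)$. For the other terms $s\,e^{-t/m^2}\le e^{-t/(2m^2)}$, so they contribute $O_m(1)$.

Whatever the states are, an evaluation of $T$ on $G_\chi$ reads at most $M_T$ critical pairs. To see this, let $z$ be the leaf that it reaches. Then $F_z$ contains no edge, and it contains every critical pair that was read.

\subsection{The hard distribution}

Let $\mathcal E$ be an event of probability at least $1/3$ on which every type in $W$ occurs at least $n/(2m)$ times. For large $n$, this condition alone defines such an event. Draw $\chi$ conditioned on $\mathcal E$, and then a uniform critical pair $e$. The distribution $\mathcal D$ returns $G_\chi$ or $G_\chi+e$, each with probability $1/2$.

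The algorithm has $bn$ trees and evaluates each of them $l$ times. There are at least $n^2/(4m^2)$ critical pairs. By \eqref{eq:MT}, the run on $G_\chi$ reads $e$ with probability at most
\[
\frac{4m^2}{n^2}\cdot l\sum_T\E[M_T\mid\mathcal E]\le\frac{12m^2\,l}{n^2}\sum_T\E M_T=O_m\!\left(\frac{b\,l\log^2 s}{n}\right).
\]
If it does not read $e$, the runs on $G_\chi$ and $G_\chi+e$ are identical. The theorem therefore follows once we choose $K$ and $\mathcal E$ so that, on $\mathcal E$,
\begin{equation}\label{eq:sep}
G_\chi\notin Q\qquad\text{and}\qquad G_\chi+e\in Q\ \text{ for every critical pair }e.
\end{equation}

\paragraph{Homomorphism-closed queries} Call $H\in Q$ \emph{minimal} if deleting any one edge takes it out of $Q$. A graph is in $Q$ exactly when some minimal $H$ maps to it. We claim that some minimal $H$ has an edge $xy$ between two non-terminals that both have degree at least two.

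Suppose not, and let $H$ be minimal. If no two non-terminals of $H$ are adjacent, then $H\to G$ is a conjunction of adjacencies between terminals and common-neighbor statements. Otherwise $H$ has an edge $xy$ between non-terminals, where $y$ has degree one. If $x$ had another neighbor $z$, sending $y$ to $z$ would give $H\to H-xy$, contradicting minimality. So $xy$ is a component of $H$. If $H$ had another edge, sending $xy$ onto it would give the same contradiction. So $xy$ is the only edge, and $H\to G$ says that $G$ has an edge. There are finitely many conditions of these forms, so $Q$ is shallow. This proves the claim.

Take $H$ and $xy$ as in the claim. Form $K$ from $H-xy$ by attaching a new non-terminal leaf to $x$ and another to $y$. Both $x$ and $y$ have a neighbor in $H-xy$. Sending the new leaves to those neighbors gives $G_\chi\to K\to H-xy$. Since $H-xy\notin Q$, we get $G_\chi\notin Q$. On the other hand, choosing one vertex of each type, including the endpoints of $e$, gives $H\to G_\chi+e$. This proves \eqref{eq:sep}.

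For reachability, $H$ can be the three-edge path. The distance between the terminals is then either three or infinite under $\mathcal D$.

\paragraph{The remaining problems} Let $K$ consist of two non-adjacent vertices $x,y$ with loops. Then $G_\chi$ is a disjoint union of two cliques, while $G_\chi+e$ is connected and has a Hamiltonian path. For perfect matchings, add to $\mathcal E$ the requirement that both cliques have odd order. For even $n$, this event has probability $1/2-o(1)$. In each case \eqref{eq:sep} holds. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

By Lemma~\ref{lem:clock} and Theorem~\ref{thm:lower}, it suffices to give a program of size $n^{O(1)}\sqrt s$ and length $O(n/k^2)+\polylog n$. All implicit constants in this appendix are absolute.

\subsection{Notations and definitions}

A \emph{word} has $\omega=\lceil5\log n\rceil$ bits. We take $C$ large enough that $k\ge4\omega$. Put $P=\lfloor n/\log^2 n\rfloor$, so that $O(P)$ words occupy $o(n)$ bits.

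A tree of size $n^{O(1)}$ can read a constant number of words, at addresses that depend on the words already read, and output one bit of any function of them. Having read $u$ and $v$, it can also use a decision list to find the least neighbor of $u$ that exceeds $v$. We call these \emph{word operations}. One step of a program can thus perform a word operation for each of many processors, provided that each processor writes only to its own cells. The tree of a bit simulates the current instruction of its owner, and keeps the old value unless its cell is the one addressed. In particular, $P$ records of $O(1)$ words can be sorted in $O(\log^2 n)$ steps by a sorting network \citep{batcher}.

\begin{definition}
Let $f$ map $O(1)$ words to $O(1)$ words. It may depend on $G$ and on stored arrays. We call $f$ \emph{cheap} if it can be evaluated on any stored list of $P$ arguments in $\polylog n$ steps of size $n^{O(1)}$, with $O(P)$ words of scratch memory.
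\end{definition}

\begin{lemma}\label{lem:cheap}
\begin{enumerate}
\item A function is cheap if it is computed by a sequential procedure that uses $\polylog n$ cells, word operations, and calls to a constant number of cheap functions.
\item If $f$ is a cheap function on $[n]$, then so are $\rank_f(y,x)=|\{v\le x:f(v)=y\}|$ and $\select_f(y,i)$, the $i$-th smallest element of $f^{-1}(y)$, or $n+1$ if there is none.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\theta=\polylog n$ bound the time and space of the procedure. Run $\lfloor P/\theta\rfloor$ copies at a time, in lockstep. After each instruction, serve all pending calls to each cheap function as one list. There are $O(\theta)$ groups of copies, and each performs $\theta$ instructions.

(2) Split $[n]$ into $O(\log^2 n)$ blocks of at most $P$ vertices. For each block in turn, compute the pairs $(f(v),v)$ and sort them. Each argument $(y,x)$ finds the contribution of the block by two binary searches and adds it to a counter. This computes $\rank_f$. Binary search and part (1) give $\select_f$.
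\end{proof}

We nest this lemma only to constant depth, so the total scratch memory stays $O(P)$ words.

\subsection{Phase 1: landmarks}

Let $D=\lceil\log^4 n\rceil$. Run breadth-first search from $v$, taking neighbors in increasing order, until $D$ vertices have been found or the component is exhausted. Let $B(v)$ be the set found. A scanned vertex has fewer than $D$ previously found neighbors, so the search takes $\polylog n$ word operations. Call $v$ \emph{big} if $|B(v)|=D$, that is, if its component has at least $D$ vertices.

\paragraph{A fixed family of candidates} There are lists $Z_1,\dots,Z_J$, with $J=\lceil 9D\ln n\rceil$ and $\lceil2n/D\rceil$ vertices in each, such that every set of $D$ vertices meets at least half of them. To see this, choose all entries independently and uniformly. A fixed $D$-set misses a list with probability at most $e^{-2}<1/4$. By Hoeffding's inequality, it misses more than half of the lists with probability at most $e^{-J/8}<n^{-D}$. A union bound gives the family. It does not depend on $G$, so finding the first position of a vertex in $Z_j$ is a word operation.

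\paragraph{Greedy selection} Repeat the following $\lfloor\log n\rfloor+1$ times. For each $j$, count the big vertices $v$ for which $B(v)$ meets $Z_j$ but no list chosen so far. Then choose a list with the largest count and store its index. By Lemma~\ref{lem:cheap}, this takes $\polylog n$ steps. Each choice serves at least half of the remaining big vertices, so in the end $B(v)$ meets a chosen list for every big $v$.

The concatenation of the chosen lists has length $O(n/\log^3 n)\le P$. For big $v$, let $\rho(v)\in[P]$ be the first position in the concatenation that holds a vertex of $B(v)$. Vertices with the same value of $\rho$ lie in the same component.

\paragraph{Clusters} We store an array $\lab:[P]\to[P]$, initially the identity. Put $\gamma(v)=\lab(\rho(v))$ for big $v$, and $\gamma(v)=0$ otherwise. By Lemma~\ref{lem:cheap}, the functions $\gamma$, $\rank_\gamma$ and $\select_\gamma$ are cheap, whatever the contents of $\lab$. A \emph{cluster} is a nonempty set $\gamma^{-1}(y)$ with $y\ge1$. It is \emph{open} if some edge leaves it.

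\subsection{Phase 2: merging}

There is one stage for each power of two $c\le n$, in increasing order. At the start of stage $c$ we maintain the invariant
\begin{equation}\label{eq:inv}
\text{each cluster lies in one component, and each open cluster has at least $c$ vertices.}
\end{equation}
It holds for $c=1$. Call a cluster \emph{active} if its size is in $[c,2c)$. There are at most $N=\min\{P,\lfloor n/c\rfloor\}$ active clusters. We list their labels using $\rank_\gamma$ and sorting. We pad the list with dummies to length $N$, so that the schedule below does not depend on $G$. Put
\[
\lambda=\log(6n/c),\qquad a=\lceil(\log n)/\lambda\rceil,\qquad w=\lceil an/c\rceil .
\]
The function $x\log(6n/x)$ increases on $[1,n]$, so
\begin{equation}\label{eq:range}
\log n\le c\lambda\le 3n .
\end{equation}

\paragraph{Describing a cluster} For an active cluster $X$, let
\[
\Phi(x)=\lfloor x/w\rfloor+\big\lfloor|X\cap[x]|/a\big\rfloor .
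\]
Let $x_0=0$. For $i\ge1$, let $x_i$ be the least $x\in[n]$ with $\Phi(x)\ge i$, or $n$ if there is none. The $i$-th \emph{piece} of $X$ is the pair $(I_i,X\cap I_i)$, where $I_i=\{x_{i-1}+1,\dots,x_i\}$. The interval may be empty.

\begin{lemma}\label{lem:pieces}
The intervals $I_i$ with $i\le4c\lambda/\log n$ cover $[n]$. Each piece can be encoded in one word, by a code that depends only on $n$ and $c$. The map from a label and an index to this word is cheap.
\end{lemma}

\begin{proof}
We have $\Phi(n)\le n/w+2c/a\le3c/a$. So the first $\lfloor3c/a\rfloor+1$ intervals cover $[n]$. By the choice of $a$ and \eqref{eq:range}, this number is at most $4c\lambda/\log n$.

Advancing by $w$ positions, or past $a$ elements of $X$, increases $\Phi$. Hence $|I_i|\le w$ and $|X\cap I_i|\le a$. Since $a\le w\le2an/c$, the number of pairs consisting of an interval of length at most $w$ and a subset of it of size at most $a$ is at most
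\[
n^2(ew/a)^a\le n^2\,2^{\lambda a}\le n^2\,2^{\log n+\lambda}\le 6n^4\le2^\omega .
\]
Fix any injective code for these pairs.

Binary search with $\rank_\gamma$ finds $x_{i-1}$ and $x_i$. Then $\select_\gamma$ lists the $O(\log n)$ elements of $X\cap I_i$. Start from the code of $(I_i,\emptyset)$ and insert these elements one at a time. Each insertion is a word operation, so Lemma~\ref{lem:cheap} applies.
\end{proof}

Call an ordered pair of pieces $(I,S),(I',S')$ of $X$ \emph{crossing} if an edge joins $S$ to $I'\setminus S'$. The cluster $X$ is open exactly when it has a crossing pair.

Let $\mu\ge1$ be the least power of two with $2^{11}\mu\ge4c\lambda/\log n$. The nonempty pieces of an active cluster then lie in $2^{11}$ consecutive ranges of $\mu$ indices each. Either $\mu=1$ or $\mu\le2^{-8}c\lambda/\log n$. Using \eqref{eq:range} and $\omega\le6\log n$, we get
\begin{equation}\label{eq:mu}
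\mu\omega=O(c\lambda)\qquad\text{and}\qquad\mu\omega\le n/10 .
\end{equation}

\begin{lemma}[Scanning]\label{lem:scan}
Let $1\le\nu\le\mu$. Suppose that, for each active cluster, stored offsets specify two ranges of $\nu$ consecutive pieces. We can decide for every active cluster whether the product of its two ranges contains a crossing pair in
\[
O(\lambda\nu\omega/k^2)+\polylog n
\]
steps of size $n^{O(1)}\sqrt s$, with $3n/10+o(n)$ bits of memory.
\end{lemma}

\begin{proof}
Put $\beta=\nu\omega\le n/10$. Process the clusters in batches of $\lfloor n/(10\beta)\rfloor$. By \eqref{eq:mu} and $N\le n/c$, the number of batches is at most $1+20N\beta/n=O(\lambda)$.

Give each cluster in a batch $2\beta$ bits for the pieces in its two ranges, and $\beta$ flag bits set to zero. This uses at most $3n/10$ bits. The pieces make up $O(n/\log n)$ words, so by Lemma~\ref{lem:pieces} we can load them in $\polylog n$ steps.

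Split each range into $\lceil\nu/g\rceil$ groups of at most $g=\lfloor k/(4\omega)\rfloor$ words, and note that $g\ge k/(8\omega)$. Consider one group from each range. A tree reads both groups, which takes at most $k/2$ bits. These bits determine the union $U$ of the sets $S$ in the first group, and the union $U'$ of the sets $I'\setminus S'$ in the second. The tree then runs a decision list over $U\times U'$, and ORs the result into a flag. It has size $O(n^2\sqrt s)$, and it finds an edge exactly when the two groups contain a crossing pair.

Each cluster needs $\lceil\nu/g\rceil^2=O(1+\beta^2/k^2)$ such tests. Spread over its $\beta$ flags, they take $O(1+\beta/k^2)$ steps. One more step stores the OR of its flags. Multiplying by the $O(\lambda)$ batches proves the lemma, since $\lambda=O(\log n)$.
\end{proof}

\paragraph{Finding outgoing edges} Apply Lemma~\ref{lem:scan} with $\nu=\mu$ to each of the $2^{22}$ pairs of ranges. This identifies the open active clusters. Each of them stores a pair of ranges whose product contains a crossing pair, and the other clusters keep arbitrary offsets. Now halve both ranges, apply the lemma to the four resulting products, and let each open cluster keep one that contains a crossing pair. Repeat until $\nu=1$. A tree of polynomial size then reads the two remaining pieces and finds the outside endpoint $v_X$ of an edge leaving $X$.

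The values of $\nu$ form a geometric sequence. By \eqref{eq:mu}, the number of steps is
\begin{equation}\label{eq:stage}
O(\lambda\mu\omega/k^2)+\polylog n=O(c\lambda^2/k^2)+\polylog n .
\end{equation}

\paragraph{Updating the labels} If $y$ is the label of an open active cluster $X$, put $p(y)=\gamma(v_X)$. This is nonzero, since a neighbor of a big vertex is big. For every other $y\in[P]$, put $p(y)=y$.

Each weak component of the directed graph $y\mapsto p(y)$ contains exactly one cycle. Let $M$ be the least power of two that is at least $P$. Repeated doubling computes the arrays $p^M(y)$ and $q(y)=\min_{0\le i<M}p^i(y)$ in $O(\log n)$ steps. Then $q(p^M(y))$ is the least label on the cycle of the component of $y$. Replace each entry $y$ of $\lab$ by this value. This merges clusters exactly along the edges found.

We check \eqref{eq:inv}. Each cluster still lies in one component. Both ends of every edge used lie in open clusters, so every merged cluster has at least $2c$ vertices. An open cluster that was not merged was not active, so it also has at least $2c$ vertices.

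\subsection{Completing the proof}

After the last stage, an open cluster would have more than $n$ vertices. So the clusters are exactly the components with at least $D$ vertices. Thus $1$ and $n$ are connected if and only if $n\in B(1)$ or $\gamma(1)=\gamma(n)\ne0$. The graph is connected if and only if $\gamma(1)\ne0$ and $\rank_\gamma(\gamma(1),n)=n$.

The memory used is $3n/10+o(n)\le\lfloor n/2\rfloor$. Number the stages backwards, starting from $j=0$. In stage $j$ we have $n2^{-j-1}<c\le n2^{-j}$, so $\lambda\le j+4$. By \eqref{eq:stage}, the length of the program is
\[
O\Big(\frac n{k^2}\sum_{j\ge0}\frac{(j+4)^2}{2^{j}}\Big)+\polylog n=O(n/k^2)+\polylog n .
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:patterns}}\label{app:patterns}

\subsection{Acyclic patterns}

The lower bound is Theorem~\ref{thm:lower}. For the upper bounds, it suffices to treat one pattern $H$, say with $m$ non-terminals. We use the DP of \citet{yannakakis}. Root each tree of $H^\circ$. Working up from the leaves, let $S_x$ be the set of vertices of $G$ that are adjacent to all terminal neighbors of $x$ and have a neighbor in $S_y$ for every child $y$ of $x$. Then $H\to G$ if and only if the edges between terminals are present and $S_x\ne\emptyset$ for every root $x$.

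With messages as variables, keep one bit per vertex for each set $S_x$. Each update is an AND of constantly many decision lists. So $O(1)$ rounds suffice, with constant width and polynomial size.

Without messages, we give a program. Split $[n]$ into $10(m+3)$ nearly equal parts. Try each of the constantly many assignments of parts to the non-terminals of $H$, and restrict each $S_x$ to its assigned part. It remains to solve the following task. Given parts $I,J$ and a stored set $S\subseteq I$, find the set of vertices of $J$ with no neighbor in $S$.

Put $g=\lfloor k/4\rfloor$, so that $\lceil\log n\rceil\le g\le n^{1/3}$ when $C$ is large enough. Split $I$ and $J$ into blocks of $g$ vertices, and group the blocks of $I$ into batches of $g$ blocks. The last block or batch may be smaller. Maintain a set $Y\subseteq J$, initially $J$. Each block $J'$ of $J$ has $g$ flags and a pointer, initially to the first batch. All blocks $J'$ repeat the following two steps in parallel.
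\begin{enumerate}
\item The $i$-th flag tests for an edge between $Y\cap J'$ and the part of $S$ in the $i$-th block of the current batch.
\item If no flag is set, the pointer advances. Otherwise, take the first flagged block $I'$, and delete from $Y\cap J'$ all vertices with a neighbor in $S\cap I'$.
\end{enumerate}
A block idles once its pointer has passed the last batch.

Each tree reads a pointer and at most $2g$ bits of $S$ and $Y$, and runs at most two decision lists. Its size is therefore $n^{O(1)}\sqrt s$. A vertex is deleted only if it has a neighbor in $S$. A pointer passes a batch only if no vertex of $Y\cap J'$ has a neighbor in $S$ there. So the final $Y$ is the required set.

Every repetition advances the pointer or deletes a vertex of $J'$. Hence $\lceil n/g^2\rceil+g$ repetitions suffice, and this is $O(n/k^2)$ for $k\le n^{1/3}$. The $m$ sets $S_x$, the set $Y$, the flags and the pointers together take $n/10+o(n)$ bits. Lemma~\ref{lem:clock} completes the proof.

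\subsection{Cyclic patterns}

Let $H$ be a pattern such that $H^\circ$ has a cycle, and let $Z$ be a shortest cycle in $H^\circ$. It has no chord. Deleting two of its edges, $e$ and $e'$, leaves disjoint paths $X$ and $Y$, each possibly a single vertex. The edges $e,e'$ are the only edges of $H$ between $X$ and $Y$.

Put $N=\lfloor(n-|V(H)|)/|V(Z)|\rfloor$, and let $S,S'\subseteq[N]^2$. Build $G$ from one copy of $H-V(Z)$, copies $X_1,\dots,X_N$ of $X$, and copies $Y_1,\dots,Y_N$ of $Y$. Attach every copy to $H-V(Z)$ as in $H$. Join $X_i$ to $Y_j$ by a copy of $e$ if $(i,j)\in S$, and by a copy of $e'$ if $(i,j)\in S'$. Pad with isolated vertices. Let $\pi:G\to H$ be the natural projection, with the padding sent to a vertex of $Z$.

\paragraph{$G\in Q$ if and only if $S\cap S'\ne\emptyset$} A common element $(i,j)$ gives a copy of $H$. Conversely, let $\phi:H'\to G$ for some pattern $H'$. Then $\pi\phi$ maps $H'$ to $H$. Since the list is reduced, $H'=H$ and $\pi\phi$ is an automorphism. Replacing $\phi$ by $\phi(\pi\phi)^{-1}$, we may assume that $\pi\phi$ is the identity. No vertex of $Z$ can map to an isolated vertex. Since $X$ and $Y$ are connected, $\phi(X)=X_i$ and $\phi(Y)=Y_j$ for some $i,j$. The images of $e$ and $e'$ show that $(i,j)\in S\cap S'$.

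\paragraph{Simulating the algorithm} Give $S$ to Alice and $S'$ to Bob. If both know the current states, then every adjacency bit and every message is known to at least one of them. They can evaluate a tree with $O(\log s)$ bits of communication, by the usual balancing argument. Choose a node that has between one third and two thirds of the leaves below it. Each party announces whether the variables it knows agree with the path to that node. If both agree, they continue in its subtree. Otherwise they delete that subtree and continue in the rest.

The parties thus simulate the algorithm with $O(bnl\log s)$ bits. Deciding whether two subsets of a set of size $N^2$ are disjoint requires at least $N^2$ bits of deterministic communication \citep{kn}. Since $N=\Omega(n)$, we obtain $b\,l=\Omega(n/\log s)$. \qed

\end{document}
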